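\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Istar}{\mathcal{I}^\star}
\newcommand{\leaves}{\mathrm{le}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonparametric Regression with Locally Varying Feature Aggregation:\\ Minimax Rates With and Without a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature aggregation replaces the covariates of a regression by their sums over groups. Usually the groups are nodes of a known tree, and the same groups serve every subject. We drop both requirements. We assume that the regression function is continuously differentiable and $\beta$-H\"older on all of $\R^p$, and that at each point its gradient is a linear combination of at most $s$ out of $T$ candidate group indicators. The candidates may overlap arbitrarily, and the active ones may change from point to point. For fixed, known $s$ and smoothness, bounded responses and bounded group sums, we construct an estimator with squared error of order
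\[
n^{-2\beta/(2\beta+s)}+(\log T/n)^{2\beta/(2\beta+s-1)},
\]
uniformly in $p$, the groups and the covariate distribution. For $p\ge 2s+16$ this rate, capped at one, is minimax for every tree, where $\log T\asymp\log p$. It is also minimax when every subset is a candidate, where $\log T\asymp p$. Thus knowing a tree has exactly the effect of replacing $p$ by $\log p$. For trees, if $\beta>1$ and a density lower bound holds, we also recover the aggregation level at most points where the partial derivatives are separated. The estimator is not computationally efficient.
\end{abstract}

\section{Introduction}

When covariates can be summed in meaningful groups, the analyst must decide how finely to measure them. Species abundances can be summed to genera or families, and gene-level measurements can be summed over pathways. \citet{manage} pose this question for nonparametric regression. They aggregate the leaves below a node of a known tree when the corresponding partial derivatives of the regression function $m$ are equal as functions. For a fixed number $p$ of leaves they study recovery of the resulting target set $\Istar$, which leads to the prediction rate $n^{-2\beta/(2\beta+|\Istar|)}$.

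Equality as functions is a strong requirement. Two species may be interchangeable in most microbial communities and have different effects in a few. For example, let leaves $2,\dots,p$ form a genus, let $\phi_1,\dots,\phi_p$ be nonzero smooth bumps with disjoint supports, and let
\begin{equation}\label{eq:example}
m(x)=\phi_1(x_1)\sin(x_2+\dots+x_p)+\sum_{j=2}^p\phi_j(x_1)\sin(x_j).
\end{equation}
At any point at most two aggregated features matter: $x_1$, and either the genus total or one species. Yet $\Istar$ consists of all $p$ leaves, so global aggregation gains nothing. \citet[Section 2.2.2]{manage} observe that derivatives may differ on only part of the domain, and that analyticity excludes this. We ask what can be learned when it is not excluded, and how much the tree then helps.

\subsection{Contribution}

We call $m$ \emph{locally $s$-aggregated} if it is continuously differentiable on $\R^p$ and its gradient at each point is a combination of at most $s$ group indicators. We place no condition on the number or shape of the regions in which different groups are active. Throughout, $s$ and the H\"older parameters are fixed and known, and $m$, the responses and the group sums are bounded.

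Our main result, Theorem~\ref{thm:upper}, is the rate in the abstract. It holds for every family of $T$ groups and needs no density or eigenvalue condition. Theorem~\ref{thm:lower} gives matching lower bounds, for $p\ge2s+16$, for every tree and for the family of all subsets. The latter covers the tree-free model in which the gradient takes at most $s$ distinct nonzero values at each point. Such a gradient may have no zero coordinate at all.

The first term of the rate is what an oracle would pay if $m$ depended on $s$ known features. In the two cases above, this oracle rate is attainable exactly when
\[
\log p\lesssim n^{1/(2\beta+s)}\quad\text{with a tree},\qquad
p\lesssim n^{1/(2\beta+s)}\quad\text{without one}.
\]
Continuity of the gradient is essential. If kinks are allowed, the minimax risk for any tree is at least of order $n^{-2/(2+p)}$ already for $s=1$ (Proposition~\ref{prop:kink}). For trees, $\beta>1$ and a density lower bound, Theorem~\ref{thm:select} recovers the local aggregation level wherever the derivatives are separated, apart from a set of small measure.

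The main difficulty is that aggregated features are linearly dependent, and there may be exponentially many of them. They cannot be treated as coordinates of a product space. We use two other properties of a locally aggregated function: it is determined by at most $s^2$ adaptively chosen group sums, and it satisfies exact difference equations. A double induction that combines them gives the metric entropy of the class with no extra logarithmic factor.

\subsection{Previous work}

Tree-guided aggregation in linear models was developed by \citet{yan}, among others, and \citet{manage} is the closest nonparametric work. When $m$ depends on one unknown set of $s$ coordinates, \citet{yang} show that the minimax rate is the sum of the rate of \citet{stone} and a search cost $s\log(p/s)/n$. Our second term is the corresponding cost when the features are aggregated and vary with $x$.

Local variable selection has been studied by \citet{lafferty} and \citet{miller}. \citet{jeong} and \citet{xu} obtain minimax or near-minimax rates for heterogeneous sparse functions. Their models are built on a partition into boxes and use the original coordinates. \citet{kokot} let the informative directions vary continuously, for covariates near a low-dimensional manifold. We assume neither a partition nor a manifold.

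Several ingredients of the proofs have precedents. \citet{bruckner} study the equation $u_xu_y=0$ in the plane, and Lemma~\ref{lem:diff} concerns its analogue in any dimension. That a degenerate gradient is constant along affine sets is familiar from developable surfaces; see \citet{korobkov} for $C^1$ functions of two variables. Lemma~\ref{lem:depth} combines this idea with the intersecting-certificates argument of \citet{blum}. Its statement resembles the sensitivity theorem for Boolean functions \citep{huang}. Coding a smooth function by successive corrections goes back to \citet{kolmogorov}.

Section~\ref{sec:methods} gives the model and the estimator, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:discussion} discusses their limits.

\section{Methodology}\label{sec:methods}

\subsection{Model}

The data are i.i.d.\ pairs $(X_i,Y_i)\in\R^p\times\R$, $i=1,\dots,n$, with $\E(Y_i\mid X_i)=m(X_i)$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X_i$, and $|\cdot|_1$, $|\cdot|_\infty$ for vector norms. A known $T\times p$ matrix $A$, with $T\ge2$ and rows $a_v$, defines the aggregated features $\ip{a_v}{x}$. Two cases are of special interest.
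\begin{itemize}
\item In the \emph{tree case}, the covariates are the leaves of a tree or a forest. The rows are the distinct indicators of the sets $\leaves(v)$ of leaves at or below a node $v$. Then $p\le T<2p$.
\item In the \emph{tree-free case}, the rows are the indicators of all nonempty subsets, so $T=2^p-1$.
\end{itemize}
A function $m\in C^1(\R^p)$ is \emph{locally $s$-aggregated} if
\begin{equation}\label{eq:local}
\text{for every }x\in\R^p,\quad \nabla m(x)\text{ lies in the span of at most $s$ rows of }A.
\end{equation}
Any $C^1$ function of $s$ fixed aggregated features qualifies, and \eqref{eq:example} qualifies with $s=2$.

In the tree case, the \emph{local target set} $\Istar(x)$ consists of the highest nodes $v$ for which the numbers $\partial_jm(x)$, $j\in\leaves(v)$, are equal and nonzero. This is a pointwise version of the target set of \citet{manage}. If $|\Istar(x)|\le s$ for all $x$, then \eqref{eq:local} holds.

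Fix $\beta,L>0$ and put $\ell=\lceil\beta\rceil-1$. A function $g$ of one variable is $(\beta,L)$-H\"older if $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}$ for all $t,t'$. Let $\M$ be the class of locally $s$-aggregated functions $m$ such that $|m|\le1$ and $t\mapsto m(x+tu)$ is $(\beta,L)$-H\"older for all $x$ and all $|u|_1\le1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,\beta,L)$.

\subsection{Estimator}

We minimize the squared error over a finite set $\mathcal N_M\subset\M$:
\begin{equation}\label{eq:estimator}
\hat m\in\arg\min_{g\in\mathcal N_M}\sum_{i=1}^n\{Y_i-g(X_i)\}^2 .
\end{equation}
The resolution $M$ is the largest power of two not exceeding
$\min\{n^{1/(2\beta+s)},(n/\log T)^{1/(2\beta+s-1)}\}$, with $M=1$ if this minimum is below one. The fit $\hat m$ is itself locally $s$-aggregated.

\subsubsection{Construction of the candidate set}\label{sec:net}

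Let $d=2s^2$ and $r_0=d!+\lceil\beta\rceil$. Let $S$ be the set of $x\in[-r_0,r_0]^p$ with at most $d$ nonzero coordinates. The \emph{code} of $g\in\M$ at mesh $h$ is the array
\begin{equation}\label{eq:code}
\big(\lfloor g(x)/h^\beta\rfloor \bmod q\;:\;x\in S\cap h\Z^p\big),
\end{equation}
where $q$ is a large integer depending only on $(s,\beta,L)$. Call two members of $\M$ equivalent if their codes agree at all meshes $h=1,1/2,\dots,1/M$. The set $\mathcal N_M$ contains one member of each equivalence class.

\subsubsection{Selecting the local resolution}

In the tree case, fix a threshold $\tau>0$. Let $\hat{\mathcal I}_\tau(x)$ consist of the highest nodes $v$ such that
\[
|\partial_j\hat m(x)|\ge\tau\quad\text{and}\quad|\partial_j\hat m(x)-\partial_k\hat m(x)|<\tau\qquad\text{for all }j,k\in\leaves(v).
\]

\section{Theoretical guarantees}\label{sec:theory}

The proofs are in the appendix. We use three assumptions. The bound on $AX_i$ in the first holds, for example, for sums of relative abundances. The third allows any family of groups, as well as differences between groups.

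\begin{assumption}\label{a:bounded}
$|Y_i|\le1$ and $X_i\in\mathcal X:=\{x:|Ax|_\infty\le1\}$ almost surely.
\end{assumption}

\begin{assumption}\label{a:class}
$m\in\M$.
\end{assumption}

\begin{assumption}\label{a:groups}
The entries of $A$ belong to $\{-1,0,1\}$.
\end{assumption}

We begin with two structural facts. A function on a set $E\subset\R^p$ has \emph{depth} $0$ if it is constant. It has depth at most $K$ if there is a row $a$, called its first query, such that its restriction to each set $E\cap\{\ip{a}{x}=t\}$ has depth at most $K-1$. Restriction does not increase depth, and the depth of a difference is at most the sum of the depths.

\begin{lemma}\label{lem:depth}
For any real matrix $A$, a locally $s$-aggregated function has depth at most $s^2$.
\end{lemma}

Write $\Delta_uf(x)=f(x+u)-f(x)$. The next lemma turns a nonlinear condition on the gradient into a linear equation. The equation survives the rounding in \eqref{eq:code}.

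\begin{lemma}\label{lem:diff}
Let $m\in C^1(\R^p)$ and $u_1,\dots,u_k\in\R^p$ satisfy $\prod_{i=1}^k\ip{\nabla m(x)}{u_i}=0$ for all $x$. Then $\Delta_{u_1}\cdots\Delta_{u_k}(\varphi\circ m)=0$ for every function $\varphi:\R\to\R$.
\end{lemma}

Define the rate
\begin{equation}\label{eq:rate}
r_n=\min\Big\{1,\;n^{-2\beta/(2\beta+s)}+\Big(\frac{\log T}{n}\Big)^{2\beta/(2\beta+s-1)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{a:groups}, for every $M=1,2,4,\dots$,
\begin{equation}\label{eq:entropy}
\sup_{f\in\M}\min_{g\in\mathcal N_M}\sup_{\mathcal X}|f-g|\le CM^{-\beta},
\qquad
\log|\mathcal N_M|\le C(M^s+M^{s-1}\log T).
\end{equation}
Under Assumptions~\ref{a:bounded}--\ref{a:groups}, the estimator \eqref{eq:estimator} satisfies $\E\|\hat m-m\|^2\le Cr_n$. If Assumption~\ref{a:class} is dropped, the bound holds with the additional term $4\inf_{f\in\M}\|f-m\|^2$.
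\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\ge2s+16$. For every tree or forest, and in the tree-free case,
\[
\inf_{\tilde m}\;\sup\;\E\|\tilde m-m\|^2\ge c\,r_n .
\]
The infimum is over all estimators, and the supremum is over all distributions satisfying Assumptions~\ref{a:bounded} and~\ref{a:class}. The bound remains true if we also require $|\Istar(x)|\le s$ for all $x$ in the tree case, or that $\nabla m(x)$ has at most $s$ distinct nonzero entries for all $x$ in the tree-free case.
\end{theorem}

The second term in \eqref{eq:entropy} has a simple source. The function can use $s-1$ features to distinguish $M^{s-1}$ contexts, and can choose its last feature separately in each context. Theorem~\ref{thm:upper} shows that no other arrangement of regions and groups is richer. Together, the two theorems show that uniformly consistent prediction is possible exactly when $\log p=o(n)$ with a tree, and exactly when $p=o(n)$ without one.

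For $s=\beta=L=1$ and a tree, Theorem~\ref{thm:upper} gives the rate $n^{-2/3}+\log p/n$. It uses no modulus of continuity for the gradient, but it does use continuity.

\begin{proposition}\label{prop:kink}
In the tree case, replace $\M$ by the continuous piecewise linear functions that are bounded by one, are $1$-Lipschitz for $|\cdot|_1$, and depend on at most one leaf on each piece. Under Assumption~\ref{a:bounded}, the minimax risk is at least $c\,n^{-2/(2+p)}$ for an absolute constant $c>0$.
\end{proposition}

To estimate derivatives we need covariates that vary in every direction. Number the leaves so that each $\leaves(v)$ is an interval. Let $z_j$ be the sum of $x_l$ over the leaves $l\le j$ in the same tree as $j$. Each aggregated feature is one $z_j$ or a difference of two. Let $\mu$ be the law of $x$ when $z$ is uniform on $[-1/2,1/2]^p$; it is supported in $\mathcal X$.

\begin{assumption}\label{a:density}
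We are in the tree case, $\beta>1$, and the law of $X_i$ is at least $c_0\mu$ for some $c_0>0$.
\end{assumption}

Let $\operatorname{gap}(x)$ be the smallest distance between distinct elements of $\{0,\partial_1m(x),\dots,\partial_pm(x)\}$, with $\operatorname{gap}(x)=\infty$ if $\nabla m(x)=0$.

\begin{theorem}\label{thm:select}
Under Assumptions~\ref{a:bounded}, \ref{a:class} and~\ref{a:density}, with $C$ depending also on $c_0$,
\[
\E\int|\nabla\hat m-\nabla m|_\infty^2\,d\mu\le Cr_n^{1-1/\beta},
\]
and for every $\tau>0$,
\[
\E\,\mu\big\{x:\operatorname{gap}(x)\ge2\tau,\ \hat{\mathcal I}_\tau(x)\ne\Istar(x)\big\}\le C\tau^{-2}r_n^{1-1/\beta}.
\]
\end{theorem}

For arbitrary real weights we do not obtain the exponent in \eqref{eq:rate}. We do obtain one that is free of $p$.

\begin{proposition}\label{prop:real}
Let $A$ be any real matrix. Suppose Assumptions~\ref{a:bounded} and~\ref{a:class} hold, with the H\"older condition imposed along all $u$ with $|Au|_\infty\le1$. Then some estimator has risk at most $C\{\log(Tn)/n\}^{2\beta/(2\beta+s^2)}$.
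\end{proposition}

\section{Discussion}\label{sec:discussion}

The statistical benefit of feature aggregation does not require a single resolution for the whole population. For a continuously differentiable regression function, the exponent of $n$ is set by the number of features active at one point. A tree affects only the cost of finding those features.

The results have limits. The constants grow very quickly with $s$, and we have no efficient algorithm for \eqref{eq:estimator}. The lower bound for trees uses signed covariates, so it need not be sharp for relative abundances alone. Condition \eqref{eq:local} is imposed on all of $\R^p$, and imposing it only on the support would not suffice. On the simplex, $\sum_j\phi_j(x_j)$ has at most one active leaf at each point if every $\phi_j$ is supported in $(1/2,1)$, yet it has $p$ unrelated components. Finally, we do not know whether $s^2$ can be replaced by $s$ in Proposition~\ref{prop:real}.

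\appendix
\part*{Appendix}

\section{Proofs of the Structural Lemmas}

\subsection{Proof of Lemma~\ref{lem:depth}}

Let $f$ be $C^1$ on an affine subspace $E$. Gradients and orthogonal complements are taken in the direction space of $E$, and rows of $A$ are projected onto it. Suppose $\nabla f$ takes values in the union of a finite family of subspaces, each of dimension at most $k$ and each contained in the span of at most $s$ rows. We show by induction on $k$ that $f$ has depth at most $sk$. The lemma is the case $k=s$. For $k=0$, $f$ is constant.

Let $k\ge1$. Close the family under intersections, and let $V(x)$ be its smallest member containing $\nabla f(x)$. If every $V(x)$ has dimension below $k$, the induction hypothesis applies. Otherwise fix $x$ such that $V=V(x)$ has dimension $k$.

We claim that $\nabla f$ is constant on $x+V^\perp$. The family is finite and $\nabla f$ is continuous. Hence, for $y$ near $x$, every member containing $\nabla f(y)$ also contains $\nabla f(x)$. This gives $V(y)\supset V$, and so $V(y)=V$ by dimension. On a ball around $x$, the function $f$ is therefore invariant along $V^\perp$, and so is $\nabla f$. The same argument applies at every point whose gradient equals $\nabla f(x)$. Such points form an open and closed subset of $x+V^\perp$, which proves the claim.

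Suppose $V'=V(x')$ also has dimension $k$. If $V\cap V'=\{0\}$, then $x+V^\perp$ and $x'+V'^\perp$ intersect. The claim then gives $\nabla f(x)=\nabla f(x')$, so $V=V'$, a contradiction. Thus every $V(x')$ of dimension $k$ meets $V$ nontrivially.

Query at most $s$ rows whose span $U$ contains $V$. The answers restrict $f$ to a translate of $U^\perp$. The gradient of this restriction at $x'$ lies in the projection of $V(x')$ onto $U^\perp$. That projection has dimension at most $k-1$ and lies in the span of at most $s$ projected rows. The induction hypothesis finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}

For a box $\Omega\subset\R^k$, let $\Delta_\Omega F$ be the mixed difference of $F$ over $\Omega$. Up to sign, it is the sum of $F$ over the even vertices minus the sum over the odd vertices. It is additive under subdivision of $\Omega$ by a grid. We prove the following statement:
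\begin{equation}\label{eq:box}
\text{if }F\in C^1(\R^k)\text{ and }\textstyle\prod_{i=1}^k\partial_iF=0\text{ on }\Omega,\text{ then }\Delta_\Omega F=0 .
\end{equation}
This suffices. The value of $\Delta_{u_1}\cdots\Delta_{u_k}(\varphi\circ m)$ at $x$ involves finitely many values of $\varphi$, so we may take $\varphi$ to be a polynomial. Then \eqref{eq:box} applies to $F(t)=\varphi(m(x+\sum_it_iu_i))$ on $[0,1]^k$.

We use induction on $k$; the case $k=1$ is clear. Write $\Omega=[t_-,t_+]\times\Omega'$ with $t_-<t_+$ and coordinates $(t,y)$. Fix $t_0\in[t_-,t_+]$ and put $g(y)=\partial_tF(t_0,y)$. It is enough to show that $\Delta_{\Omega'}g=0$ and integrate over $t_0$.

Fix $\eta>0$ and let $g_\eta=g\,\mathbf 1\{|g|>\eta\}$. Subdivide $\Omega'$ by a grid into boxes $\Omega''$ on which $g$ oscillates by less than $\eta$. We claim that $\Delta_{\Omega''}g_\eta=0$ for each of them. This is clear if $|g|\le\eta$ on $\Omega''$.

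Otherwise $g$ has no zero in $\Omega''$. For all $t\in[t_-,t_+]$ near $t_0$, we then have $\partial_tF(t,\cdot)\ne0$ on $\Omega''$, so the product of the other $k-1$ partial derivatives vanishes there. The same is true for each power $F(t,\cdot)^j$. By induction, the values of $F(t,\cdot)$ at the even and the odd vertices of $\Omega''$ have equal power sums of every order. They therefore agree as multisets. In other words, there is a bijection $\pi_t$ from even to odd vertices with $F(t,y)=F(t,\pi_ty)$.

There are finitely many bijections, so a single one, $\pi$, works along a sequence $t_i\to t_0$ with $t_i\ne t_0$. By continuity it also works at $t_0$. Taking difference quotients gives $g(y)=g(\pi y)$ at each even vertex $y$. This proves the claim.

Summing over the small boxes gives $\Delta_{\Omega'}g_\eta=0$. Now let $\eta\to0$. \qed

\section{Proof of the Upper Bound}

Assumption~\ref{a:groups} is in force in this section.

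\subsection{Counting functions on the lattice}

A \emph{slice} defined by $j$ rows is a nonempty set
\[
\Lambda=\{z\in\Z^p:\ip{a_{v_i}}{z}=c_i,\ i=1,\dots,j\}.
\]
Its direction lattice is $\Lambda-\Lambda$. Let $\B(N)=\{z\in\Z^p:|z|_1\le N\}$. We fix three constants $J,b,R$ that depend only on $s$.

First, $J=2^{s+1}s^2$.

Second, suppose $\Lambda$ is defined by fewer than $J$ rows, and a row $a$ is not constant on $\Lambda$. Then $\ip{a}{\Lambda-\Lambda}$ is a nonzero subgroup of $\Z$. There is an integer $b\ge1$ such that this subgroup is always generated by $\ip{a}{w}$ for some $w\in\Lambda-\Lambda$ with $|w|_1\le b$. To see this, consider the matrix formed by $a$ and the defining rows. Deleting repeated columns does not change its image on integer vectors. After the deletion only finitely many matrices are possible, and we take the largest bound among them. We call a vector $u$ \emph{short} if $|u|_1\le b$.

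Third, $R=s!\,b^s$. Let $\mathcal P_k$ be the set of $t\in\Z^k$ whose entries have greatest common divisor one, with $|t|_\infty\le R$ and with last nonzero entry positive. Define
\[
\Pi[u_1,\dots,u_k]=\prod_{t\in\mathcal P_k}\Delta_{t_1u_1+\dots+t_ku_k}.
\]
We say that $F:\Lambda\to\Z$ is \emph{$k$-flat up to radius $N$} if $\Pi[u_1,\dots,u_k]F=0$ on $\Lambda\cap\B(N)$ for all short $u_1,\dots,u_k\in\Lambda-\Lambda$. This property passes to differences and to smaller slices.

\begin{lemma}\label{lem:flat}
Let $m$ be locally $s$-aggregated, $h>0$ and $\varphi:\R\to\Z$. Then $F(z)=\varphi(m(hz))$, $z\in\Z^p$, has depth at most $s^2$ and is $(s+1)$-flat up to every radius.
\end{lemma}

\begin{proof}
The depth bound follows from Lemma~\ref{lem:depth}. Fix short integer vectors $u_1,\dots,u_{s+1}$ and a point $x$. Choose at most $s$ rows $a$ whose span contains $\nabla m(x)$. The equations $\sum_it_i\ip{a}{u_i}=0$ have $s+1$ unknowns and integer coefficients bounded by $b$. By Cramer's rule they have a solution in $\mathcal P_{s+1}$. So at every $x$, the gradient is orthogonal to one of the directions in $\Pi[u_1,\dots,u_{s+1}]$. Apply Lemma~\ref{lem:diff}.
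\end{proof}

The next lemma is the core of the argument. Put $H_1(N)=1$ and $H_k(N)=N^{k-1}+N^{k-2}\log T$ for $k\ge2$. Here we also allow $T=1$.

\begin{lemma}\label{lem:count}
Let $1\le k\le s+1$, $K\ge0$ and $q\ge1$ be integers. There are $\rho,C\ge1$, depending only on $(s,k,K,q)$, with the following property. Let $N\ge1$, and let $\Lambda$ be a slice defined by $j\le J-2^kK$ rows. Consider the functions $F:\Lambda\to\{-q,\dots,q\}$ that have depth at most $K$ and are $k$-flat up to radius $\rho N$. They have at most $\exp\{CH_k(N)\}$ distinct restrictions to $\Lambda\cap\B(N)$. If $k=1$, these restrictions are constant.
\end{lemma}

\begin{proof}
We use induction on $k$ and, for fixed $k$, on $K$, for all $q$ at once. Each step adds at most one defining row and replaces $(k,K)$ by $(k,K-1)$ or $(k-1,2K-2)$. Both replacements preserve the condition $j+2^kK\le J$.

The case $K=0$ is clear, as is the case $\Lambda\cap\B(N)=\emptyset$. Let $K\ge1$ and fix $z_0\in\Lambda\cap\B(N)$. Sort the functions by their first query $a$; there are $T$ possibilities. If $a$ is constant on $\Lambda$, then $F$ has depth at most $K-1$ and the induction hypothesis applies. Otherwise choose a short $w\in\Lambda-\Lambda$ as in the definition of $b$. Then $\Lambda$ is the disjoint union of the slices
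\[
\Lambda_i=\{z\in\Lambda:\ip{a}{z-z_0}=i\ip{a}{w}\}=\Lambda_0+iw,\qquad i\in\Z .
\]
On each of them $F$ has depth at most $K-1$. Only those with $|i|\le2N$ can meet $\B(N)$.

\textbf{The case $k=1$.} We have $\Pi[w]=\Delta_w$. If $\rho\ge1+2b$, it follows that $F(z)=F(z-iw)$ for $z\in\Lambda_i\cap\B(N)$. The point $z-iw$ lies in $\Lambda_0\cap\B((1+2b)N)$. For $\rho$ large enough, $F$ is constant on that set by induction on $K$. Hence $F$ is constant on $\Lambda\cap\B(N)$, whatever its first query. There are at most $2q+1$ such restrictions.

\textbf{The case $k\ge2$: recording a few slices.} Let $\rho'$ be the constant $\rho$ for $(k-1,2K-2,2q)$, and put
\[
\kappa=\sum_{t\in\mathcal P_k}t_k,\qquad \sigma=|\mathcal P_k|\,kRb,\qquad N_1=(\rho'+3\sigma)N .
\]
Note that $\kappa\ge1$, and that $\sigma$ bounds the total $\ell_1$ length of the steps in $\Pi[u_1,\dots,u_k]$ for short $u_i$. Take $\rho$ to be at least $\rho'+3\sigma$ times the constant $\rho$ for $(k,K-1,q)$.

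Group the functions with first query $a$ according to their restrictions to $\Lambda_i\cap\B(N_1)$ for $0\le i<\kappa$. By induction on $K$, there are at most $\exp\{\kappa CH_k(N_1)\}$ groups. Fix one member $F_0$ of a group. For any $F$ in the same group, put $D=F-F_0$.

\textbf{The difference is flatter on the other slices.} We claim that, for $|i|\le2N$, the restriction of $D$ to $\Lambda_i$ is $(k-1)$-flat up to radius $\rho'N$.

Let $u_1,\dots,u_{k-1}\in\Lambda_0-\Lambda_0$ be short, and put $G=\Pi[u_1,\dots,u_{k-1}]D$. This operator acts within each slice, so
\begin{equation}\label{eq:initial}
G=0\quad\text{on }\Lambda_i\cap\B(N_1-\sigma),\qquad0\le i<\kappa .
\end{equation}
The vectors $t\in\mathcal P_k$ with $t_k=0$ form $\mathcal P_{k-1}\times\{0\}$, and all others have $t_k\ge1$. Hence
\[
\Pi[u_1,\dots,u_{k-1},w]=\Theta\,\Pi[u_1,\dots,u_{k-1}],\qquad
\Theta=\prod_{t\in\mathcal P_k:\,t_k\ge1}\Delta_{t_1u_1+\dots+t_{k-1}u_{k-1}+t_kw}.
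\]
Since $D$ is $k$-flat up to radius $N_1$, we have $\Theta G=0$ on $\Lambda\cap\B(N_1)$.

Expand $\Theta$ as a signed sum of shifts, one for each subset of its factors. The empty subset leaves the slice index unchanged, and the full subset raises it by $\kappa$. Every other subset raises it by an amount strictly between $0$ and $\kappa$. So $\Theta G=0$ is a recurrence that can be solved in both directions. For $z\in\Lambda_i\cap\B(N_1-\sigma)$, it expresses $G(z)$ linearly through values at points within distance $\sigma$ of $z$. These points can be taken in slices $i-\kappa,\dots,i-1$, or in slices $i+1,\dots,i+\kappa$.

Let $e(i)$ be the distance from $i$ to $\{0,\dots,\kappa-1\}$. Start from \eqref{eq:initial}, and use the first form of the recurrence for $i\ge\kappa$ and the second for $i<0$. Induction on $e(i)$ gives
\[
G=0\quad\text{on }\Lambda_i\cap\B\big(N_1-(e(i)+1)\sigma\big).
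\]
For $|i|\le2N$ we have $e(i)+1\le3N$, so this radius is at least $\rho'N$. This proves the claim.

\textbf{Counting.} On each $\Lambda_i$, the function $D$ has depth at most $2K-2$ and is bounded by $2q$. By the claim and induction on $k$, it has at most $\exp\{CH_{k-1}(N)\}$ possible restrictions to $\Lambda_i\cap\B(N)$. These restrictions, together with $a$ and the group, determine $F$ on $\Lambda\cap\B(N)$. The logarithm of the total count is therefore at most
\[
\log T+\kappa CH_k(N_1)+(4N+1)CH_{k-1}(N).
\]
Each term is at most a constant times $H_k(N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Reduction to $S$.} Let $f,g\in\M$ and $x\in\mathcal X$. By Lemma~\ref{lem:depth}, the value of $f-g$ at $x$ is determined by at most $d=2s^2$ queries. Let $A'$ be the matrix of the queried rows, and choose a nonsingular square submatrix of $A'$ of maximal size. Its determinant is a nonzero integer, and $|A'x|_\infty\le1$. Cramer's rule gives $x'$ with $A'x'=A'x$, at most $d$ nonzero coordinates, and $|x'|_\infty\le d!$. The queries have the same answers at $x$ and $x'$. Hence
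\begin{equation}\label{eq:sparse}
\sup_{\mathcal X}|f-g|\le\sup_S|f-g| .
\end{equation}

\textbf{Accuracy.} The set $S$ is a union of coordinate boxes of dimension at most $d$. On each box, use tensor-product Lagrange interpolation at mesh $h$, with the $\ell+1$ nearest nodes in $[-r_0,r_0]$ for each coordinate. The one-dimensional interpolation operator has norm at most $C$, and by Taylor's theorem its error on a H\"older function is at most $Ch^\beta$. Telescoping over the coordinates gives
\begin{equation}\label{eq:interp}
\sup_S|f-g|\le C_1\Big(\max_{S\cap h\Z^p}|f-g|+h^\beta\Big),
\end{equation}
where $C_1\ge1$ depends only on $(s,\beta,L)$. Choose $q>2^{\beta+1}C_1+1$ in \eqref{eq:code}.

Suppose $f$ and $g$ are equivalent. We show that $\sup_S|f-g|\le2C_1h^\beta$ for $h=1,1/2,\dots,1/M$ in turn. At each stage we already know that $\sup_S|f-g|\le2C_1(2h)^\beta$; for $h=1$ this follows from $|f|,|g|\le1$. So the integers $\lfloor f/h^\beta\rfloor$ and $\lfloor g/h^\beta\rfloor$ differ by less than $q$. On $S\cap h\Z^p$ they are congruent modulo $q$, hence equal. Now \eqref{eq:interp} gives the required bound. With \eqref{eq:sparse}, this proves the first part of \eqref{eq:entropy}.

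\textbf{Size.} We have $S\cap h\Z^p\subset h\B(dr_0/h)$. Apply Lemmas~\ref{lem:flat} and~\ref{lem:count} with $\Lambda=\Z^p$, $j=0$, $k=s+1$ and $K=s^2$. The logarithm of the number of codes at mesh $h$ is at most $C(h^{-s}+h^{-(s-1)}\log T)$. For $s\ge2$, summing over the meshes gives the second part of \eqref{eq:entropy}. For $s=1$, Lemma~\ref{lem:depth} shows that each $f\in\M$ is a function of a single aggregated feature. We fix that row first and apply the same count with $T=1$, which gives $\log|\mathcal N_M|\le\log T+CM$.

\textbf{Risk.} Suppose the responses and all members of a finite set $\mathcal N$ are bounded by one. Then least squares over $\mathcal N$ satisfies
\begin{equation}\label{eq:ls}
\E\|\hat m-m\|^2\le2\min_{g\in\mathcal N}\|g-m\|^2+C\,\frac{1+\log|\mathcal N|}{n}
\end{equation}
with an absolute constant $C$. This is \citet[Theorem 7.1]{gyorfi} for nonrandom candidates. Combining it with \eqref{eq:entropy},
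\[
\E\|\hat m-m\|^2\le4\inf_{f\in\M}\|f-m\|^2+C\Big(M^{-2\beta}+\frac{M^s+M^{s-1}\log T}{n}\Big).
\]
If $\log T\le n$, our choice of $M$ makes the bracket at most $3M^{-2\beta}\le Cr_n$. If $\log T>n$, then $r_n=1$ and the risk is at most $4$. \qed

\section{Proofs of the Lower Bounds}

All the lower bounds use the following standard consequence of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $Y_i\in\{-1,1\}$, and let $X_i$ fall in each of $N$ disjoint cells with probability $1/N$. Suppose that $m$ can be chosen separately on each cell from $Q\ge4$ functions bounded by $\delta\le1$. Suppose these are at mutual $L^2$ distance at least $\delta/3$ under the conditional law on the cell. If $n\delta^2/N\le(\log Q)/4$, the minimax risk is at least $\delta^2/144$.
\end{lemma}

\begin{proof}
Make the choices independently and uniformly. A random sign with mean $u$ has Kullback--Leibler divergence at most $u^2$ from a fair sign. So, given the choices on the other cells, the data carry mutual information at most $n\delta^2/N$ about the choice on one cell. By Fano's inequality, the candidate nearest to an estimator on that cell is wrong with probability at least $1-(n\delta^2/N+\log2)/\log Q\ge1/4$. In that event the $L^2$ error on the cell is at least $\delta/6$. Average over the cells.
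\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the tree case, number the leaves so that each $\leaves(v)$ is an interval. Put $p'=\lfloor p/2\rfloor$ and $U_i=x_{2i-1}$ for $i\le p'$. We use covariates with $x_{2i}=-x_{2i-1}$, and with $x_p=0$ if $p$ is odd. If $U\in[0,1]^{p'}$, every sum over an interval lies in $[-1,1]$, so $x\in\mathcal X$. In the tree-free case, put $p'=p$ and $U=x$; then $|U|_1\le1$ implies $x\in\mathcal X$.

Let $\phi:\R\to[0,1]$ be smooth, supported in $[-1/3,1/3]$, with $\phi(0)=1$. For $e\in\{s-1,s\}$ and an integer $M\ge1$, consider
\[
m(x)=\delta\sum_{k\in\{1,\dots,M\}^e}\chi_k(x)\prod_{i=1}^e\phi(2sMU_i-k_i),\qquad\delta=c_1M^{-\beta}.
\]
Let $(U_1,\dots,U_e)$ be uniform on the $N=M^e$ points $k/(2sM)$. These points define the cells; if $e=0$ there is a single cell. We choose the $\chi_k$ in three ways.
\begin{enumerate}
\item In both cases, take $e=s$ and $U_i=0$ for $i>s$. Let each $\chi_k$ be a constant in $\{\pm1,\pm1/3\}$. Then $Q=4$.
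\item In the tree case, take $e=s-1$. Let $U_s,\dots,U_{p'}$ be uniform on $\{0,1/2\}$, independently of each other and of the cell. Let $\chi_k=\cos(2\pi U_j)$ for some $j\in\{s,\dots,p'\}$. Distinct choices are at distance $\sqrt2$, and $Q=p'-s+1$.
\item In the tree-free case, take $e=s-1$. Independently of the cell, set one uniformly chosen coordinate among $U_s,\dots,U_p$ to $1/2$ and the others to $0$. Let $\chi_k=\cos(2\pi\sum_{j\in G}U_j)$ for a set $G\subset\{s,\dots,p\}$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there are $Q\ge2^{(p-s+1)/8}$ sets whose symmetric differences have size at least $(p-s+1)/8$. The corresponding choices are at distance at least $1/\sqrt2$.
\end{enumerate}
Since $p\ge2s+16$, the last two constructions have $Q\ge4$ and $\log Q\ge c\log T$.

The terms of the sum have disjoint supports. So at each point $\nabla m$ is a combination of the indicators of at most $s$ disjoint groups, which are single leaves in the tree case. This gives \eqref{eq:local} and the additional restrictions in the theorem. Along a direction with $|u|_1\le1$, the derivative of order $i\le\ell+1$ is at most $C\delta M^i$. The H\"older constant is therefore at most $C\delta M^\beta=Cc_1$, and $m\in\M$ for a small enough $c_1\le1/2$.

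Take $M=\lceil(n/\log Q)^{1/(2\beta+e)}\rceil$. Then $n\delta^2/N\le(\log Q)/4$, and Lemma~\ref{lem:fano} gives the lower bound $c\min\{1,(\log Q/n)^{2\beta/(2\beta+e)}\}$. The larger of the bounds for $e=s$ and $e=s-1$ is at least $c\,r_n$. \qed

\subsection{Proof of Proposition~\ref{prop:kink}}

Let $M=\lceil n^{1/(p+2)}\rceil$ and $h=1/(2M)$. Use the partial sums $z$ from Section~\ref{sec:theory}. Let $\mathcal Y$ be the set of $N=(M+1)^p$ points whose partial sums lie in $h\Z^p\cap[0,1/2]^p$. These points belong to $h\Z^p$. Hence the pyramids in
\[
m(x)=\sum_{y\in\mathcal Y}\theta_y\,(h/2-|x-y|_\infty)_+,\qquad\theta_y\in\{\pm1,\pm1/3\},
\]
do not overlap, and $m$ belongs to the stated class.

To draw $X_i$, choose $y\in\mathcal Y$ uniformly and perturb its partial sums uniformly within $[-h/8,h/8]^p$. Then $X_i\in\mathcal X$ and $|X_i-y|_\infty\le h/4$. On the cell of $y$, the pyramid takes values in $[h/4,h/2]$. Lemma~\ref{lem:fano} applies with $\delta=h/2$ and $Q=4$, because $n\delta^2/N\le1/16$. The bound follows from $M\le2n^{1/(p+2)}$. \qed

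\section{Proofs for Local Selection and Real Weights}

\subsection{Proof of Theorem~\ref{thm:select}}

Let $g$ be $(\beta,C)$-H\"older on an interval of length one, with $\beta>1$ and $|g|\le2$. Divide the interval into pieces of length $h$, and compare $g$ with its Taylor polynomial on each piece. Equivalence of norms on polynomials of degree $\ell$ gives $\int(g')^2\le C(h^{-2}\int g^2+h^{2\beta-2})$. Optimizing over $h$ yields the usual interpolation inequality
\begin{equation}\label{eq:gn}
\int(g')^2\le C\Big(\int g^2\Big)^{1-1/\beta}.
\end{equation}

Write $D=\hat m-m$ as a function of $z$. Moving $z_j$ at unit speed moves $x$ at $\ell_1$ speed at most two, so \eqref{eq:gn} applies along each coordinate segment of the cube. Call $j$ \emph{active} at $z$ if $D$ is not constant on the segment through $z$ in direction $j$. The function $D$ has depth at most $2s^2$, and each query involves at most two coordinates of $z$. So at most $4s^2$ indices are active at any point.

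Let $v_j(z)$ be the mean of $D^2$ on that segment if $j$ is active, and zero otherwise. By Fubini's theorem, $\int\sum_jv_j\,d\mu\le4s^2\int D^2d\mu$. By \eqref{eq:gn} and H\"older's inequality,
\[
\int\sum_j(\partial_{z_j}D)^2d\mu\le C\int\sum_jv_j^{1-1/\beta}d\mu\le C\Big(\int D^2d\mu\Big)^{1-1/\beta}.
\]
Each $\partial_{x_l}D$ is a sum of some of the $\partial_{z_j}D$, of which at most $4s^2$ are nonzero. Hence $|\nabla_xD|_\infty^2\le4s^2\sum_j(\partial_{z_j}D)^2$. Theorem~\ref{thm:upper} gives $\E\int D^2d\mu\le Cr_n/c_0$, and Jensen's inequality proves the first claim.

Suppose $\operatorname{gap}(x)\ge2\tau$ and $|\nabla_xD|_\infty<\tau/2$. Then two estimated partial derivatives differ by less than $\tau$ exactly when the true ones are equal. Likewise, an estimated partial derivative has absolute value at least $\tau$ exactly when the true one is nonzero. So $\hat{\mathcal I}_\tau(x)=\Istar(x)$, and Markov's inequality proves the second claim. \qed

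\subsection{Proof of Proposition~\ref{prop:real}}

Write $|x|_A=|Ax|_\infty$ and fix an integer $M\ge1$. Consider the functions on an affine subspace $E$ that have depth at most $K$, are bounded by one, and satisfy the stated H\"older condition within $E$. We claim that they can be divided into $\exp\{CM^K\log(TM)\}$ classes of diameter at most $CM^{-\beta}$ in the supremum norm on $E\cap\{|x|_A\le\rho\}$. Here $C$ depends only on $(K,\rho,\beta,L)$.

For $K=0$, round the constant value. For $K\ge1$, fix the first query $a$. If $a$ is constant on $E$, use induction. Otherwise choose $w$ in the direction space of $E$ that maximizes $\ip{a}{w}$ subject to $|w|_A\le1$. Fix $x_0\in E$ with $|x_0|_A\le\rho$; if there is none, the claim is empty. Put $\lambda(x)=\ip{a}{x-x_0}/\ip{a}{w}$. Then $|\lambda(x)|\le2\rho$ for $x\in E$ with $|x|_A\le\rho$.

Interpolate along the line $x+tw$ from the $\ell+1$ nearest hyperplanes $\{\lambda=i/M\}$, $i\in\Z$. The error is at most $CM^{-\beta}$. Only $CM$ hyperplanes are used, and only at points with $|\cdot|_A\le\rho+\ell+1$. On each hyperplane the depth is at most $K-1$, so the claim follows by induction.

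By Lemma~\ref{lem:depth} we may take $E=\R^p$, $K=s^2$ and $\rho=1$. If $\log(Tn)\le n$, apply \eqref{eq:ls} to one function from each class, with $M=\lfloor\{n/\log(Tn)\}^{1/(2\beta+s^2)}\rfloor$. Otherwise the zero estimator satisfies the bound. \qed

\end{document}
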